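# When Does the Steiner Selection Inherit Semi-Differentiability?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multifunctions on a linear normed space with compact convex images in $\mathbb R^n$. At a given point they are assumed to satisfy a Lipschitz estimate in the Hausdorff distance and to be semi-differentiable along the whole boundary of the image $K$. We determine all sets $K$ for which this forces the Steiner selection to be directionally differentiable. The necessary and sufficient condition is that the support function of $K$ satisfy a doubling condition in measure. It holds for semialgebraic sets and for bodies with $C^{1,1}$ boundary. For $n\ge2$ it fails for all sets outside a family of first category, and it fails for a planar body of class $C^{1,\gamma}$ for every $\gamma<1$. Thus a differentiability theorem stated by Dentcheva needs an additional assumption, and we find the weakest possible assumption on the image. The same condition governs the delta-theorem for Steiner selections.

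**Keywords:** semi-differentiable multifunction, Steiner center, support function, doubling condition, Castaing representation, delta-theorem

## 1 Introduction

A moving convex set suggests a simple question: "If every boundary point has a velocity, does the Steiner center have one?"

Let $F:X\rightrightarrows\mathbb R^n$ have compact convex images. Its Steiner selection $f(x)=st(F(x))$ is continuous or Lipschitzian whenever $F$ is so in the Hausdorff distance. Let us recall what is known about its derivatives. Gautier and Morchadi [11] obtain differentiability from an affine approximation of $F$. Dentcheva [6] proposes to use the semi-derivatives of Penot [16] and Rockafellar [18] instead, with a view to delta-theorems in stochastic programming. This approach is developed for generalized Steiner points in [7, 8], and further properties of those points are studied in [1]. In convex geometry, first variations are usually computed along prescribed deformations, such as Wulff shapes (see [19] and, for a recent pointwise analysis, [22]). Semi-differentiability prescribes no deformation and requires no uniformity along the boundary.

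Theorem 3.11 of [6] states that the Steiner selection of a Lipschitzian semi-differentiable multifunction is Hadamard directionally differentiable, with
$$f'(\bar x;h)=n\int_\Sigma p\,\sigma\big(p,DF(\bar x,y_p;h)\big)\,\alpha(dp).\tag{1}$$
Here $\alpha$ is the uniform probability on the unit sphere $\Sigma$, $\sigma$ denotes the support function, and $y_p$ maximizes $\langle p,\cdot\rangle$ over $F(\bar x)$. The proof takes the difference quotients of the maximizers to be bounded, but the Lipschitz property bounds only their components along $p$. We shall see that the statement itself fails in general. (Numbered statements are quoted from the preprint [6]. We make no claim about the wording in [7, 8].)

We therefore ask at which sets $K=F(\bar x)$ it is true. For compact convex images in $\mathbb R^n$, the answer is: exactly at the sets that are *doubling in measure* (Definition 3.1). Roughly, the condition says the following for most linear objectives $p$. If $y_p$ remains nearly optimal for $p+\xi$, then it remains comparably good for $p-2\xi$.

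Section 2 collects the notions needed. In Section 3 we introduce the condition, give examples, and prove its sufficiency. Section 4 proves its necessity. Sections 5 and 6 treat delta-theorems and two-stage stochastic programs.

## 2 Differentiability of multifunctions

Throughout, $X$ is a linear normed space and all multifunctions $F:X\rightrightarrows\mathbb R^n$ have non-empty compact convex images. We write $\mathbb B$ for the closed Euclidean unit ball, $|A|$ for Lebesgue measure, and $T_K$, $N_K$ for tangent and normal cones. Constants $C_n$ depend only on $n$.

**Definition 2.1** *$F$ is semi-differentiable at $(x,y)\in\operatorname{graph}F$ if the Kuratowski–Painlevé limit*
$$DF(x,y;h)=\lim_{t\downarrow0,\ h'\to h}t^{-1}\big(F(x+th')-y\big)$$
*exists for every $h\in X$.*

For a single-valued mapping, convergence of these quotients is called Hadamard directional differentiability. We use the assumption of [6, Corollary 3.12]:

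**(H)** $d_H(F(x),F(\bar x))=O(\|x-\bar x\|)$ as $x\to\bar x$, and $F$ is semi-differentiable at $(\bar x,y)$ for all $y\in\operatorname{bd}F(\bar x)$.

The support function and the Steiner center of $K$ are
$$\sigma_K(p)=\sigma(p,K)=\sup_{y\in K}\langle p,y\rangle,\qquad st(K)=n\int_\Sigma p\,\sigma_K(p)\,\alpha(dp)=\frac{n+2}{|\mathbb B|}\int_{\mathbb B}p\,\sigma_K(p)\,dp.$$
Let $\mathcal D$ be the set of $p\ne0$ at which $\sigma_K$ is differentiable. It has full measure. For $p\in\mathcal D$, the point $y_p=\nabla\sigma_K(p)$ is the unique maximizer of $\langle p,\cdot\rangle$ over $K$, and it depends continuously on $p\in\mathcal D$. We put
$$\beta_p(\xi)=\sigma_K(p+\xi)-\langle p+\xi,y_p\rangle .$$
This function is convex, and $0\le\beta_p(\xi)\le\|\xi\|\operatorname{diam}K$.

The following known facts will be used.

- **(P1)** For almost every $p$, $\beta_p(\xi)=O(\|\xi\|^2)$ as $\xi\to0$ (Aleksandrov's theorem, see [19]).
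- **(P2)** Almost every $p$ lies in the relative interior of $N_K(y_p)$ ([9], see also [14]).
- **(P3)** If finite convex functions converge pointwise to a finite function on an open convex set, their gradients converge wherever all of them and the limit are differentiable [17, Theorem 24.5].
- **(P4)** The centroid $z_0$ of a convex body $Z\subset\mathbb R^n$ satisfies $z_0-Z\subset n(Z-z_0)$ (see [19]).

We also use without comment that projections of Borel sets are Lebesgue measurable.

## 3 Steiner selections

### 3.1 A doubling condition for convex sets

**Definition 3.1** *For $\varepsilon,t>0$, let $E(\varepsilon,t)$ be the set of $p\in\mathcal D\cap\mathbb B$ for which some $\xi$ satisfies*
$$\|\xi\|\le\varepsilon,\qquad\beta_p(\xi)\le\varepsilon t,\qquad\beta_p(-2\xi)\ge t.$$
*We call $K$ doubling in measure if $\omega_K(\varepsilon):=\sup_{t>0}|E(\varepsilon,t)|$ tends to $0$ as $\varepsilon\downarrow0$.*

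A sufficient condition is that for almost every $p$ there be a constant $C_p$ with
$$\beta_p(-2\xi)\le C_p\,\beta_p(\xi)\quad\text{for all }\xi\text{ near }0.\tag{2}$$
Indeed, the sets $\bigcup_tE(\varepsilon,t)$ then decrease to a null set.

**Proposition 3.2** *The following compact convex sets, and their finite Minkowski sums, are doubling in measure:*

*(i) semialgebraic sets, in particular polytopes;*

*(ii) bodies with $C^{1,1}$ boundary;*

*(iii) sets $\{y:g_i(y)\le0,\ i=1,\dots,r\}$, where the $g_i$ are convex with locally Lipschitzian gradients and are all negative at some point $y^0$.*

**Proof:** Since $\beta_p$ is additive in $K$, it suffices to prove (2) in each case. Let $p$ satisfy (P1) and (P2), and put $V=\operatorname{span}N_K(y_p)$. Then $\beta_p$ vanishes near $0$ in $V$. If $\xi'$ is the projection of a small $\xi$ onto $V^\perp$, convexity gives
$$2\beta_p(\xi'/2)\le\beta_p(\xi)\le\tfrac12\beta_p(2\xi').$$
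So (2) follows once $\beta_p(\xi)\ge c\|\xi\|^2$ for small $\xi\in V^\perp$.

In case (i), $\sigma_K$ is of class $C^2$, with Hessian of locally constant rank, on an open set of full measure (compare [3]). Near such a point $p$, the fibre $N_K(y_p)$ of $\nabla\sigma_K$ is a manifold tangent to the kernel of the Hessian. The fibre is convex, so this kernel is $V$, and the bound follows.

In case (ii), the bound follows from a ball in $K$ touching the boundary at $y_p$.

In case (iii), $V$ is spanned by the active gradients. For a large constant $C$, all $a\in(0,1]$ and small $\xi\in V^\perp$, the point $y=y_p+a\xi+Ca^2\|\xi\|^2(y^0-y_p)$ belongs to $K$. Hence
$$\beta_p(\xi)\ge\langle p+\xi,y-y_p\rangle\ge(a-C'a^2)\|\xi\|^2,$$
and we choose $a$ small. □

**Example 3.3** Singular curvature alone is no obstruction. The Riesz product $\mu=\prod_{k\ge1}(1+\frac12\cos3^k\theta)\,d\theta$ is singular and doubling [21, Chapter I], and its barycenter on the circle is $0$. Let $K\subset\mathbb R^2$ have length measure $\mu$. If $\vartheta$ is the angle between $p\in\Sigma$ and $p+\xi$, then for small $\xi$ the value $\beta_p(\xi)$ is comparable to $\vartheta$ times the $\mu$-measure of the arc of radius $\vartheta$ about $p$. Thus (2) holds.

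**Example 3.4** The class $C^{1,1}$ is sharp. Let $\kappa(r)/r\to\infty$ as $r\downarrow0$. We construct a planar body which is not doubling in measure, although its normal turns by at most $\kappa(r)$ along every arc of small length $r$.

Choose $r_k\downarrow0$ with $\kappa(r)\ge8\,k!\,r$ for $r\le r_k$, and integers
$$n_k\ge\max\{3,\ 1/r_{k+1},\ k(n_1+\dots+n_{k-1})\}.$$
Let $P_k$ be a regular $n_k$-gon inscribed in $\Sigma$, and put $K=\sum_kP_k/k!$. Counting edges of $P_k$ shows that along an arc of length $r$ the normal turns by at most $\frac\pi2k!\,r+2\pi/n_k$. For $r_{k+1}\le r\le r_k$ this is at most $\kappa(r)$.

Put $\vartheta=\pi/n_k$. Consider the $p\in\Sigma\cap\mathcal D$ within angle $\vartheta/4$ of a vertex of $P_k$ and farther than $2\vartheta$ from all edge normals of $P_1,\dots,P_{k-1}$. They have $\alpha$-measure at least $1/4-2/k$. Take $\xi\perp p$ with $\|\xi\|=3\vartheta/4$. Only the summands after the $k$-th contribute to $\beta_p(\xi)$, so $\beta_p(\xi)\le C\vartheta^2/(k+1)!$.

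For large $k$, the angle between $p-2\xi$ and the vertex lies in $[9\vartheta/8,7\vartheta/4]$. The $k$-th summand therefore gives $\beta_p(-2\xi)\ge\vartheta^2/(5\,k!)$. Since $\beta_{ap}(a\xi)=a\beta_p(\xi)$ for $a>0$, the set $K$ is not doubling in measure.

**Proposition 3.5** *For $n\ge2$, the sets that are doubling in measure form a family of first category in the space of compact convex sets with the Hausdorff distance.*

**Proof:** Fix $\varepsilon\in(0,1)$. It suffices to show that $\{K:\omega_K(\varepsilon)>|\mathbb B|/2\}$ has dense interior. By approximation of smooth bodies, the polytopes $P$ whose normal cones meet $\Sigma$ in sets of diameter less than $\varepsilon/2$ are dense.

Let $p\in\mathbb B$ be interior to a normal cone of $P$. A line through $p$ orthogonal to $p$ meets this cone in a segment. Let $p+\xi$ be an endpoint farthest from $p$. Then $\|\xi\|<\varepsilon$ and $\beta_p(\xi)=0<\beta_p(-2\xi)$. For some $t>0$, such a $\xi$ with $\beta_p(-2\xi)>t$ exists for a set of $p$ of measure greater than $|\mathbb B|/2$. If $K_i\to P$, then (P3) and Fatou's lemma give $\omega_{K_i}(\varepsilon)>|\mathbb B|/2$ for large $i$. □

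### 3.2 Directional differentiability of the Steiner selection

The first lemma is used in both directions of the characterization. It is a version of the volume estimate for McCann's displacement interpolation [15].

**Lemma 3.6** *Let $\Omega$ be a closed ball, $g:\Omega\to\mathbb R$ convex, $G:\Omega\to\mathbb R$ continuous, and $0<\lambda<1$. Let $Q(y)$ be the set of minimizers of $G-\langle y,\cdot\rangle$ over $\Omega$. For every measurable $U$, the differentiability points $p\in\operatorname{int}\Omega$ of $g$ with*
$$(1-\lambda)p+\lambda Q(\nabla g(p))\subset U$$
*form a set of measure at most $(1-\lambda)^{-n}|U|$.*

**Proof:** By outer regularity we may take $U$ open. Approximate $g$ pointwise on $\operatorname{int}\Omega$ by maxima $g_m$ of finitely many affine functions with distinct slopes $y_i$. Choose $q_i\in Q(y_i)$. Define $T_mp=(1-\lambda)p+\lambda q_i$ on the cell where only the $i$-th function is active.

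For $p,p'$ in different cells $i,k$, we have $\langle p-p',y_i-y_k\rangle>0$ and $\langle q_i-q_k,y_i-y_k\rangle\ge0$. Thus $T_m$ is injective, and $|T_m^{-1}(U)|\le(1-\lambda)^{-n}|U|$.

The mapping $Q$ has closed graph. By (P3), almost every point of the set in question therefore lies in $T_m^{-1}(U)$ for all large $m$. Fatou's lemma completes the proof. □

Assume (H), and put $K=F(\bar x)$. Fix $t_j\downarrow0$ and $h_j\to h$, and write
$$K_j=F(\bar x+t_jh_j),\qquad\psi_j=(\sigma_{K_j}-\sigma_K)/t_j,\qquad v(p)=\sigma\big(p,DF(\bar x,y_p;h)\big).$$
There is $\ell$ with $|\psi_j(q)|\le\ell\|q\|$. The support function of $(K_j-y_p)/t_j$ is
$$\Phi_j^p(q)=\beta_p(q-p)/t_j+\psi_j(q).$$
For $p\in\mathcal D$ and $r>0$ we claim
$$\liminf_j\psi_j(p)\ \ge\ v(p)\ \ge\ \limsup_j\min_{\|q-p\|\le r}\Phi_j^p(q).\tag{3}$$

The first inequality holds because every element of the semi-derivative is a limit of points of $(K_j-y_p)/t_j$. By the minimax theorem, the minimum in (3) is the maximum of $\langle p,z\rangle-r\|z\|$ over $(K_j-y_p)/t_j$. This set meets $\ell\mathbb B$, and $\langle p,z\rangle\le\ell\|p\|$ on it. So the maximizers are bounded. Their cluster points lie in the semi-derivative, which proves the second inequality.

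The same representation shows that $|v(p)|\le\ell\|p\|$ and that the right side of (3) tends to $v(p)$ as $r\downarrow0$. In particular, $v$ is measurable.

**Lemma 3.7** *Let $\eta>0$. For all large $j$ and all $p\in\mathbb B$ outside a set of measure at most $\eta$, there is $\xi$ with*
$$\|\xi\|\le\eta,\qquad\Phi_j^p(p+\xi)\le v(p)+\eta,\qquad\beta_p(\xi)\le3\eta t_j .$$

**Proof:** Choose $\lambda\in(0,1)$ with $4\ell(1-\lambda)\le\eta$, and then $\delta>0$ with $(3+(1-\lambda)^{-n})\delta\le\eta$. By (3) and the theorems of Lusin and Egorov, there is a compact $H\subset\mathcal D\cap\mathbb B$ with $|\mathbb B\setminus H|<\delta$ on which $v$ is continuous and $\psi_j\ge v-\eta$ for large $j$.

Cover $\mathbb B$, up to measure $\delta$, by finitely many disjoint closed balls $\Omega\subset\mathbb B$. Take them of diameter at most $\eta$ and so small that $v$ oscillates by at most $\eta$ on each $\Omega\cap H$. Apply Lemma 3.6 on each ball with $g=\sigma_K$, $G=\sigma_{K_j}$ and $U=\Omega\setminus H$.

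Outside a set of measure $(2+(1-\lambda)^{-n})\delta$, the point $p$ lies in some $H\cap\operatorname{int}\Omega$, and some minimizer $q$ of $\Phi^p_j$ over $\Omega$ satisfies
$$p+\xi:=(1-\lambda)p+\lambda q\in H.$$
By (3), for large $j$ we have $\Phi_j^p(q)\le v(p)+\eta/2$ outside a further set of measure $\delta$. Convexity yields $\Phi_j^p(p+\xi)\le v(p)+\eta$. Subtracting $\psi_j(p+\xi)\ge v(p)-2\eta$ gives the last assertion. □

**Theorem 3.8** *Suppose that (H) holds and $F(\bar x)$ is doubling in measure. Then $\psi_j\to v$ in $L^1(\mathbb B)$. The Steiner selection is Hadamard directionally differentiable at $\bar x$, and its derivative is given by (1).*

**Proof:** Fix an odd integer $k$ and $\varepsilon\in(0,1/2)$. Put $M=2^k$ and $\eta=\varepsilon^k/3$. Take $p$ and $\xi$ from Lemma 3.7, with $p$ outside the sets $E(\varepsilon,\varepsilon^it_j)$, $0\le i<k$. Induction gives
$$\beta_p\big((-2)^i\xi\big)\le\varepsilon^{k-i}t_j,\qquad0\le i\le k.$$
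Hence $\Phi_j^p(p-M\xi)\le1+2\ell$. By convexity,
$$\psi_j(p)=\Phi_j^p(p)\le\frac{M\,\Phi_j^p(p+\xi)+\Phi_j^p(p-M\xi)}{M+1}\le v(p)+\eta+\frac{1+3\ell}{M+1}.$$
For large $j$, this holds outside a set of measure $\eta+k\,\omega_K(\varepsilon)$. Choose first $k$ large and then $\varepsilon$ small. Together with (3), this shows that $\psi_j\to v$ in measure. The functions are uniformly bounded, so they converge in $L^1(\mathbb B)$. Integration against $p$ gives (1). □

Estimates like (2) are familiar from the theory of sections for the Monge–Ampère equation [4, 12], where they hold uniformly. Here they are needed only in measure, and $\sigma_K$ may be linear in many directions.

## 4 Non-differentiable Steiner selections via perturbation of the support function

Suppose that $K$ is not doubling in measure. We shall enlarge $K$ so that $\sigma_K(p)$ grows to first order for many $p$, while the difference quotients at the points $y_p$ do not register this growth. Three lemmas prepare the construction.

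The first gives a perturbation that decreases along directions in which $\sigma_K$ is almost linear. Its proof uses Macbeath regions, as in [10], and a variant of Caffarelli's centered sections [4].

**Lemma 4.1** *Let $\varepsilon\le10^{-4}$, and let $E\subset E(\varepsilon,t)$ have measure at least $c>0$. There are a function $\psi$ on $\mathbb R^n$ and a set $E'\subset E$ with $|E'|\ge c'(c,n)>0$ such that:*

*(a) $\sigma_K+t\psi$ is convex, and $0\le\psi(x)\le5+\|x\|^2/2$;*

*(b) at each $p\in E'$, $\psi$ is differentiable and there is $\zeta$ with*
$$\|\zeta\|\le\varepsilon,\quad\beta_p(\zeta)\le\varepsilon t,\quad|\langle\nabla\psi(p),\zeta\rangle|\le1,\quad\psi(p+\zeta)\le\psi(p)-\tfrac1{100}.$$

**Proof:** Put $g(x)=\sigma_K(x)/t+\|x\|^2/2$ and
$$M(x)=\{\xi:\ g(x+\xi)+g(x-\xi)-2g(x)\le1\}\subset\mathbb B.$$
This is the unit ball of a norm $\|\cdot\|_x$. We denote its polar by $M(x)^\circ$. For $a\in\partial g(x)$,
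$$0\le g(x+\xi)-g(x)-\langle a,\xi\rangle\le1\quad\text{on }M(x).\tag{4}$$
If $\|x'-x\|_x\le1/2$, then (4) bounds the second difference at $x'$ by $2$ on $\frac12M(x)$. Thus $\frac14M(x)\subset M(x')$. Exchanging the points, we obtain
$$\tfrac14M(x)\subset M(x')\subset4M(x)\quad\text{if }\|x'-x\|_x\le\tfrac18.\tag{5}$$

For $p\in E$, put $G_p(\xi)=\beta_p(\xi)/t+\|\xi\|^2/2$. Shortening the vector of Definition 3.1, we find $\xi_p$ with
$$\|\xi_p\|\le\varepsilon,\qquad G_p(\xi_p)\le2\varepsilon,\qquad G_p(-2\xi_p)=1.$$
In particular, $\xi_p\in M(p)$.

*Claim 1: For $p\in E$ there is an affine function $l_p$, with slope $a_p$, such that $l_p\ge g+1$ on $p+M(p)$ and*
$$(l_p-g)(p+\xi)\le5-\frac{\|\xi\|_p}{10(n+1)}\ \text{ for all }\xi,\qquad-2\le\langle a_p-\nabla g(p),\xi_p\rangle\le-\tfrac14.$$

Let $Z=\{z:G_p^*(z)\le1\}$, where the star denotes conjugation. This is a convex body, and $Z\subset2M(p)^\circ$ by (4). For $e\in M(p)^\circ$ and all $\xi$,
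$$\langle e,\xi\rangle\le\|\xi\|_p\le1+G_p(\xi)+G_p(-\xi).$$
The formula for the conjugate of a sum, together with $G_p^*\ge0$, gives $e\in Z-Z$. By (P4), the centroid $z_0$ of $Z$ satisfies $z_0+M(p)^\circ/(n+1)\subset Z$. That is,
$$\langle z_0,\xi\rangle\le1+G_p(\xi)-\|\xi\|_p/(n+1).$$

Let the hyperplane $\langle z_1,\cdot\rangle=1$ support $\{G_p\le1\}$ at $-2\xi_p$. Then $\langle z_1,\xi\rangle\le\max\{1,G_p(\xi)\}$ for all $\xi$. So $z_1\in Z$, and $\langle z_1,\xi_p\rangle=-1/2$. The claim holds with
$$a_p=\nabla g(p)+\tfrac9{10}z_1+\tfrac1{10}z_0,\qquad l_p(x)=g(p)+4+\langle a_p,x-p\rangle.$$

*Claim 2: Finitely many of these functions, denoted $l_k$ with slopes $a_k$, satisfy $\sum_k|\{l_k>g\}|\le C_n$ and have the following property. For every $p\in E$ there are $k$ and $\xi$ with*
$$l_k(p)\ge g(p)+1,\quad\|\xi\|\le\varepsilon,\quad G_p(\xi)\le2\varepsilon,\quad-3\le\langle a_k-\nabla g(p),\xi\rangle\le-\tfrac18.\tag{6}$$

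Put $\kappa=1/200$ and $R_p=(p+\kappa M(p))\times(a_p+\kappa M(p)^\circ)$. Consider a disjoint family $\{R_{p_k}\}$. Suppose that $x\in p_k+\kappa M(p_k)$, and fix $a\in\partial g(x)$. From $l_k(x)\ge g(x)+1$, $l_k\le g+5$ and (4), we get $a_k\in a+5M(x)^\circ$. By (5), the sets $a_k+\frac\kappa4M(x)^\circ$ belonging to such indices are disjoint. Comparing volumes, there are at most $C_n$ such indices.

It follows that $\sum_k|M(p_k)|\le C_n$, and Claim 1 gives the bound on $\sum_k|\{l_k>g\}|$. Since $|M(p)|$ is bounded below on $\mathbb B$, there is a finite maximal disjoint family.

Every $R_p$ meets a member $R_{p_k}$ of this family. By (5), the norms at $p$ and $p_k$ then agree within a factor $16$. Hence $\|p-p_k\|_{p_k}\le17\kappa$ and $a_k-a_p\in17\kappa M(p)^\circ$. As $17\kappa<1/8$, (6) holds with $\xi=\xi_p$. This proves Claim 2.

For $p\in E$, let $k(p)$ be the first index for which (6) can be satisfied. By Markov's inequality, there is an integer $m=m(c,n)$ such that, on a subset of $E$ of measure at least $c/2$, at most $m$ of the $l_k$ exceed $g$.

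Retain each $l_k$ independently with probability $1/m$. For $p$ in this subset, the probability that $l_{k(p)}$ is the only retained function exceeding $g$ at $p$ is at least $1/(3m)$. Fix an outcome for which this happens on a set $E'$ of measure at least $c/(6m)$. Define
$$\psi=\max\{g,\ l_k\ (k\text{ retained})\}-\sigma_K/t .$$
Then (a) holds.

Let $p\in E'$ and $k=k(p)$. Take $\xi$ from (6), and put $\zeta=\xi/12$. Near $p$ we have $\psi=l_k-\sigma_K/t$, and the first three estimates in (b) follow from (6). Moreover,
$$(l_k-g)(p+\zeta)\le(l_k-g)(p)-\tfrac1{96}.$$
For any other retained $l$, the difference between $l$ and the tangent of $g$ at $p$ is at most $0$ at $p$ and at most $6$ at $p+\xi$. Thus $(l-g)(p+\zeta)\le1/2$. Since $(l_k-g)(p)\ge1$ and the quadratic term changes by at most $\varepsilon$, we obtain
$$\psi(p+\zeta)\le\psi(p)-\tfrac1{96}+\varepsilon\le\psi(p)-\tfrac1{100}.\qquad\square$$

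Next we remove the part of the perturbation that is visible at the points $y_p$. The contact set estimate in the proof is of Aleksandrov–Bakelman–Pucci type [5]. Its use was suggested by the differentiability of the Monge–Ampère energy of envelopes [2]. In the rest of this section, $\gamma=10^{-3}$.

**Lemma 4.2** *In the situation of Lemma 4.1, let $\Omega$ be a closed ball with $E'+\varepsilon\mathbb B\subset\Omega\subset\mathbb B$. Let $N\ge10^4$ be an integer with $N^N\varepsilon\le1$. There are $s\in(0,t]$ and affine functions $m_p$, $p\in E'$, such that:*

*(a) $m_p\le\sigma_K+10s$ on $3\mathbb B$, and $m_p(p)\ge\sigma_K(p)+3\gamma s$;*

*(b) with $\hat\sigma=\max\{\sigma_K,\sup_{p\in E'}m_p\}$, the non-negative function*
$$r(p)=s^{-1}\min_{q\in\Omega}\big(\hat\sigma(q)-\langle q,y_p\rangle\big)$$
*satisfies $\int_\Omega r\le C_n/N$.*

**Proof:** Define
$$\varphi(y)=\max_{q\in\Omega}\big(\langle q,y\rangle-\sigma_K(q)\big),\qquad\Gamma(y,q)=\varphi(y)+\sigma_K(q)-\langle q,y\rangle,$$
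$$u_s(y)=\min_{q\in\Omega}\big(\Gamma(y,q)/s+\psi(q)\big),\qquad\varphi_s=\varphi-su_s.$$
Then $0\le u_s\le6$, and $u_s$ is non-increasing in $s$. The function $\varphi_s$ is the conjugate of the restriction of $\sigma_K+s\psi$ to $\Omega$, so its subgradients lie in $\Omega$. Also, $\varphi=0$ on $\partial\sigma_K(q)$ for $q\in\Omega$.

By the pigeonhole principle, there is $s\in\{tN^{-1},\dots,tN^{-N}\}$ such that, with $S=Ns$,
$$\int_\Omega(u_s-u_S)(y_p)\,dp\le6|\Omega|/N.\tag{7}$$
Note that $\varepsilon t\le s$. Put $\lambda=999/N$ and
$$\chi=(1+\lambda)\varphi-\lambda\varphi_S=\varphi+999\,s\,u_S,$$
$$\tilde\varphi=(1-\gamma)\varphi_s+\gamma\chi=\varphi-(1-\gamma)s(u_s-u_S).$$
Thus $\varphi_s\le\tilde\varphi\le\varphi$. For $p\in E'$, let
$$w_p=y_p+s\nabla\psi(p),\qquad m_p(x)=\langle x,w_p\rangle-\tilde\varphi(w_p).$$

*Proof of (a).* The vector $w=w_p$ is the gradient of the convex function $\sigma_K+s\psi$ at $p$. Since $\tilde\varphi\ge\varphi_s$, the function $m_p$ lies below the tangent there. So $m_p\le\sigma_K+s\psi$ everywhere, which gives the first inequality.

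We also have $su_s(w)=\Gamma(w,p)+s\psi(p)$, whence $\Gamma(w,p)\le6s$. With $\zeta$ from Lemma 4.1,
$$\Gamma(w,p+\zeta)=\Gamma(w,p)+\beta_p(\zeta)-s\langle\nabla\psi(p),\zeta\rangle\le8s.$$
Therefore $u_S(w)\le8/N+\psi(p)-1/100$, and
$$m_p(p)-\sigma_K(p)=(1-\gamma)s(u_s-u_S)(w)-\Gamma(w,p)\ge(1-\gamma)\Big(\frac1{100}-\frac8N\Big)s-6\gamma s\ge3\gamma s.$$

*Proof of (b).* Call $p\in\Omega\cap\mathcal D$ a contact point if $\chi$ has an affine minorant, with slope in $\Omega$, that touches it at $y_p$. We show that most points are contact points.

The conjugate $\chi^*$ is finite on $\Omega$. For $x\in\operatorname{int}\Omega$, the function $\chi-\langle x,\cdot\rangle$ is continuous and coercive. If $\chi^*$ is differentiable at $x$, the minimum is thus attained at $y=\nabla\chi^*(x)$.

Let $q$ minimize $\sigma_K+S\psi-\langle y,\cdot\rangle$ over $\Omega$, so that $q\in\partial\varphi_S(y)$. Since $(1+\lambda)\varphi=\chi+\lambda\varphi_S$, we get
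$$p:=\frac{x+\lambda q}{1+\lambda}\in\partial\varphi(y)\cap\operatorname{int}\Omega .$$
Hence $y\in\partial\sigma_K(p)$, and $p$ is a contact point unless $p\notin\mathcal D$. Apply Lemma 3.6 with $g=\chi^*$, $G=\sigma_K+S\psi$ and weight $\lambda/(1+\lambda)$. It shows that the contact points have measure at least $(1+\lambda)^{-n}|\Omega|$.

At a contact point $p$, the function $\tilde\varphi$ also has an affine minorant touching at $y_p$, with some slope $q\in\Omega$. So, for all $y$,
$$\langle q,y\rangle-\tilde\varphi(y)\le\langle q,y_p\rangle-\tilde\varphi(y_p)\le\langle q,y_p\rangle+s(u_s-u_S)(y_p).$$
Insert $y=w_{p'}$ for $p'\in E'$, and also some $y\in\partial\sigma_K(q)$, where $\tilde\varphi(y)\le0$. This gives $r(p)\le(u_s-u_S)(y_p)$. The remaining points have measure at most $n\lambda|\Omega|$, and $r\le10$ there by (a). Now (b) follows from (7). □

The third lemma turns these affine functions into convex sets, and moves the point $q$ close to $p$.

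**Lemma 4.3** *Suppose that $K$ is not doubling in measure. There are a compact set $A\subset\mathcal D\cap\mathbb B$, a number $c>0$, sequences $s_j,\delta_j\downarrow0$, and compact convex sets $L_j$ with $K\subset L_j\subset K+s_j\mathbb B$, such that:*

*(i) for each $p\in A$ and each $j$, some $q$ satisfies $\|q-p\|\le\delta_j$ and $\sigma(q,L_j-y_p)\le\delta_js_j$;*

*(ii) $\sigma_{L_j}\ge\sigma_K+cs_j$ on a subset of $A$ of measure at least $c$.*

**Proof:** Choose $\varepsilon_j\to0$ and $t_j$ with $\inf_j|E(\varepsilon_j,t_j)|>0$. Then $t_j\le2\varepsilon_j\operatorname{diam}K\to0$.

Put $\Lambda=10^5$. By (P2), almost every $p\in\mathbb B$ satisfies, for all small $\rho>0$, both $\Lambda\rho\le\|p\|\le1-\rho$ and
$$q\in N_K(y_p),\ \|q-p\|\le2\rho\quad\Longrightarrow\quad p-\Lambda(q-p)\in N_K(y_p).\tag{8}$$
Fix $\rho$ for which this holds on a compact subset of $\mathcal D$ of nearly full measure in $\mathbb B$. Cover that subset by finitely many closed balls of radius $\rho/2$ centered in it. After passing to a subsequence, its intersection $A$ with one of them, centered at $p_0$, satisfies $\inf_j|A\cap E(\varepsilon_j,t_j)|>0$.

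Put $\Omega=p_0+\rho\mathbb B$. Apply Lemmas 4.1 and 4.2 to $A\cap E(\varepsilon_j,t_j)$, with $N=N_j\to\infty$. We obtain sets $E'_j\subset A$ with $\inf_j|E_j'|>0$, numbers $s_j\to0$, and functions $\hat\sigma_j$ and $r_j$. Along a further subsequence, $r_j\to0$ almost everywhere on $\Omega$.

For $p\in E'_j$, write $m_p=\langle w_p,\cdot\rangle+b_p$. Since $b_p=m_p(0)=2m_p(p)-m_p(2p)$, Lemma 4.2(a) gives $|b_p|\le10s_j$, and then $d(w_p,K)\le7s_j$. Let $L_j$ be the closed convex hull of $K$ and the points
$$w_p'=w_p+(b_p-2\gamma s_j)\,p_0/\|p_0\|^2,\qquad p\in E_j'.$$
Then $L_j\subset K+Cs_j\mathbb B$, with $C$ independent of $j$. On $\Omega$, the functions $\langle w_p',\cdot\rangle$ and $m_p-2\gamma s_j$ differ by at most $11s_j/\Lambda<\gamma s_j/2$. Consequently,
$$\sigma_{L_j}\le\max\{\sigma_K,\hat\sigma_j-\gamma s_j\}\ \text{ on }\Omega,\qquad\sigma_{L_j}\ge\sigma_K+\gamma s_j/2\ \text{ on }E_j'.\tag{9}$$

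Fix $p\in A$ with $r_j(p)\to0$, and let $q_j$ attain the minimum defining $r_j(p)$. Consider any subsequence along which $q_j\to\bar q$. Since $\sigma_K\le\hat\sigma_j$, we have $\bar q\in N_K(y_p)$. By (8), the point $p'=p-\Lambda(\bar q-p)$ lies in $N_K(y_p)\cap3\mathbb B$.

The points $q_j^*=(\Lambda q_j+p')/(\Lambda+1)$ converge to $p\in\operatorname{int}\Omega$. By convexity,
$$\sigma_K(q_j^*)-\langle q_j^*,y_p\rangle\le r_j(p)s_j,\qquad\hat\sigma_j(q_j^*)-\langle q_j^*,y_p\rangle\le\big(r_j(p)+10/\Lambda\big)s_j.$$
Since $10/\Lambda<\gamma$, (9) gives $\sigma(q_j^*,L_j-y_p)\le r_j(p)s_j$ for large $j$. We conclude that
$$\min_q\max\big\{\|q-p\|,\ \sigma(q,L_j-y_p)/s_j\big\}\longrightarrow0$$
for almost every $p\in A$.

By Egorov's theorem, the convergence is uniform on a compact subset of $A$ that omits less than half of $\inf_j|E_j'|$ in measure. Replace $A$ by this subset and $s_j$ by $Cs_j$, and pass to a subsequence for monotonicity. □

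**Theorem 4.4** *If $K$ is not doubling in measure, there is a Lipschitzian multifunction $F:\mathbb R\rightrightarrows\mathbb R^n$ with $F(0)=K$, semi-differentiable at every point of its graph, whose Steiner selection has no right derivative at $0$.*

**Proof:** Take the objects of Lemma 4.3, and put $Y=\{y_p:p\in A\}$. The set $K$ is not a singleton. Let it contain the ball of radius $R$ about $y^0$ in its affine hull, and let $\pi$ be the orthogonal projection onto $\operatorname{span}(K-K)$.

Splitting $A$ into finitely many compact pieces and passing to a subsequence, we may assume $\operatorname{diam}Y\le R/2$. Fix $y^*\in Y$ and put $e=y^*-y^0$. Then
$$\langle p,e\rangle\ge\tfrac R2\|\pi p\|>0\quad\text{whenever }p\in\mathcal D,\ y_p\in Y.\tag{10}$$

Let $\tau_k=2^{-k}$. Rounding $s_j$ upwards and passing to a subsequence, assume that $s_j=\tau_{k_j}$, where $2\le k_{j+1}-k_j\to\infty$. For $k_j\le k<k_{j+1}$, define
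$$C_k=\{w\in K+\tau_k\mathbb B:\ \langle q,w\rangle\le\sigma_K(q)\text{ for all }q\in A+\delta_j\mathbb B\}.$$
Put $C_k'=\operatorname{co}(C_k\cup L_j)$ if $k=k_j$, and $C_k'=C_k$ otherwise.

Set $F_1(\tau_k)=C_k$ and $F_2(\tau_k)=C_k'$, and interpolate linearly between consecutive nodes using Minkowski addition. Let both mappings equal $K$ for $\tau\le0$ and be constant for $\tau\ge s_1$. They have Lipschitz constant $2$, and
$$K\subset F_1(\tau)\subset F_2(\tau)\subset K+\tau\mathbb B\qquad(\tau\ge0).$$

By the Lipschitz property, semi-differentiability follows once the one-sided difference quotients converge. Except to the right of $0$, the graph is locally convex on each side of a given argument. The quotients are then monotone, so they converge.

*Claim: For $y\in K$ and $i=1,2$, the sets $(F_i(\tau)-y)/\tau$ converge, as $\tau\downarrow0$, to*
$$D(y)=\{z\in T_K(y)+\mathbb B:\ \langle p,z\rangle\le0\text{ for all }p\in A\text{ with }y_p=y\}.$$

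The upper limit lies in $T_K(y)+\mathbb B$. Let $p\in A$ and $y=y_p$. If $s_j/2<\tau<2s_j$, let $q_\tau$ be the vector of Lemma 4.3(i). The sets $C_k$ with $|k-k_j|\le1$ have the same support value as $K$ at $q_\tau$. Hence
$$\sigma(q_\tau,F_i(\tau)-y)\le\delta_js_j\le2\delta_j\tau.$$
For the other small $\tau>0$, take $q_\tau=p$, for which the left side is $0$. Since $q_\tau\to p$, the upper limit lies in $D(y)$.

Conversely, let $z\in D(y)$, $\eta>0$, and $z'=z+\eta(y^0-y)$. The set $T_K(y)+\eta(y^0-y)$ lies in the relative interior of $T_K(y)$, hence in $\mathbb R_+(K-y)$. Thus $y+\tau_kz'\in K+\tau_k\mathbb B$ for large $k$.

Suppose that $y+\tau_kz'\notin C_k$ for infinitely many $k$. The normals of the violated inequalities then have a cluster point $p\in A$ with $y_p=y$ and $\langle p,z'\rangle\ge0$. This contradicts $\langle p,z\rangle\le0$ and $\langle p,y^0-y_p\rangle<0$. By interpolation, $y+\tau z'\in F_i(\tau)$ for all small $\tau>0$. Letting $\eta\downarrow0$ proves the claim.

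It remains to compare the Steiner selections $f_1$ and $f_2$. Put
$$\Delta_j(p)=\big(\sigma(p,C'_{k_j})-\sigma(p,C_{k_j})\big)/s_j\in[0,\|p\|].$$
If $y_p\notin Y$, then $D(y_p)\supset\mathbb B$. So $(\sigma(p,F_i(\tau))-\sigma_K(p))/\tau\to\|p\|$ for both $i$, and $\Delta_j(p)\to0$. By Lemma 4.3(ii), $\Delta_j$ is bounded below by a positive constant on a subset of $A$ of measure at least $c$. With (10) and dominated convergence, we obtain
$$\liminf_j\ \langle e,f_2(s_j)-f_1(s_j)\rangle/s_j>0.\tag{11}$$
But $f_1=f_2$ at $0$ and at each $s_j/2$. Therefore one of the two selections has no right derivative at $0$. □

Theorems 3.8 and 4.4 together give the characterization.

**Corollary 4.5** *For a non-empty compact convex set $K\subset\mathbb R^n$, the following are equivalent.*

*(a) $K$ is doubling in measure.*

*(b) For every $X$ and every $F$ satisfying (H) with $F(\bar x)=K$, the Steiner selection is Hadamard directionally differentiable at $\bar x$ and satisfies (1).*

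*(c) For every Lipschitzian $F:\mathbb R\rightrightarrows\mathbb R^n$ with $F(0)=K$ that is semi-differentiable on its whole graph, the Steiner selection has a right derivative at $0$.*

Let us compare this with [6]. The mappings of Theorem 4.4 satisfy all assumptions of Theorem 3.11 there. By Proposition 3.5, that statement fails at a typical convex body when $n\ge2$, and Example 3.4 gives an explicit body at which it fails. By Proposition 3.2, it is valid for the usual compact feasible sets of convex programming.

Replacing the weight $p$ in the integrals by $1$, the same proofs characterize differentiability of the mean width, and hence of the perimeter when $n=2$.

## 5 Castaing representations and delta-theorems

Let $\varrho$ be a $C^1$ probability density on $\mathbb R^n$ supported in $\mathbb B$. The corresponding generalized Steiner selection [7, 8] is
$$f_\varrho(x)=\int\nabla_p\sigma(p,F(x))\,\varrho(p)\,dp=-\int\sigma(p,F(x))\,\nabla\varrho(p)\,dp.$$
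Place a smooth bump density on each rational ball in $\mathbb B$, and enumerate the rational convex combinations of these densities as $\varrho_k$. The gradients of $\sigma(\cdot,F(x))$ are continuous on their domain, and their closed convex hull is $F(x)$. Thus the points $f_{\varrho_k}(x)$ are dense in $F(x)$. For measurable $F$, these selections form a Castaing representation.

**Proposition 5.1** *(a) Let $X$ be a separable Banach space. Let $F$ be Borel measurable and satisfy (H), with $F(\bar x)$ doubling in measure. Suppose that $t_m\downarrow0$ and $t_m^{-1}(x_m-\bar x)\xrightarrow{d}z$. If $f$ is the Steiner selection or any $f_{\varrho_k}$, then*
$$t_m^{-1}\big(f(x_m)-f(\bar x)\big)\xrightarrow{d}f'(\bar x;z).$$

*(b) Suppose that $K$ is not doubling in measure, and let $x_m$ be the mean of $m$ independent standard normal variables. Then $F$ in Theorem 4.4 can be chosen so that, for its Steiner selection $f$, the sequence $\sqrt m\,(f(x_m)-f(0))$ has no limit in distribution.*

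**Proof:** (a) The $L^1$-convergence in Theorem 3.8 makes all these selections Hadamard directionally differentiable at $\bar x$. The assertion is then the delta-theorem for such mappings [20].

(b) In the notation of Theorem 4.4, put $d=\langle e,f_2-f_1\rangle$. This function is Lipschitzian, linear between nodes, and zero at all nodes except the $s_j$. Let $z$ be standard normal.

By (11), $\sqrt m\,\mathbb E\,d(z/\sqrt m)$ has a positive lower limit along $m=\lceil s_j^{-2}\rceil$. Along $m=\lceil(s_js_{j+1})^{-1}\rceil$ it tends to $0$, by dominated convergence and $s_{j+1}/s_j\to0$. So, for some $i$, the expectations of $\sqrt m\,(f_i(x_m)-f_i(0))$ do not converge.

These variables are uniformly integrable because $f_i$ is Lipschitzian. Hence they do not converge in distribution. In particular, $f_i$ has no right derivative at $0$. □

In case (b), the random sets $\sqrt m\,(F(x_m)-y)$ still converge in distribution for every $y\in K$, by King's delta-theorem [13]. Thus the sets obey a central limit formula at each point, while their Steiner centers do not.

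## 6 Two-stage stochastic programs

The application in [6] concerns the solution set $K$ of
$$\min\{g(x)+Q_\mu(Ax):x\in C\},$$
where $g$ is convex, $C$ is closed and convex, and $Q_\mu$ is the expected recourse function.

**Proposition 6.1** *Let $g$ and $C$ be semialgebraic, let $K$ be non-empty and bounded, and let $Q_\mu$ be strictly convex on a convex neighbourhood of $A(K)$. Then $K$ is doubling in measure.*

**Proof:** Strict convexity makes $Ax$ equal to a constant $\chi_*$ on $K$. Hence $g$ equals a constant $g_*$ there, and $K=\{x\in C:Ax=\chi_*,\ g(x)=g_*\}$. This set is semialgebraic, so Proposition 3.2 applies. □

No semialgebraicity of $Q_\mu$ is needed. The proposition covers the quadratic objectives and polyhedral constraints of [6, Section 6]. Moreover, the proof of Theorem 3.8 treats one sequence $(t_j,h_j)$ at a time, so it also applies when perturbations are restricted to convex functions. Whenever (H) holds along such perturbations, the Steiner selection and the selections $f_\varrho$ of these programs are directionally differentiable along them.
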